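# Pontryagin's principle for parabolic equations at the critical exponent: a counterexample and the sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pontryagin's principle for semilinear parabolic equations is known for distributed controls in $L^q$, $q>N/2+1$, and boundary controls in $L^r$, $r>N+1$, however fast the data grow in the state. We show that it fails for $q=N/2+1$. The example is a problem for the heat equation with a smooth cost independent of $(x,t)$. It has exactly one solution, and no integrable multiplier satisfies the minimum condition. For $q=N/2+1$ and $r>N+1$, the principle holds for all data with a prescribed, at least quadratic, growth bound if and only if this bound is $O(\exp(C|y|^{1+2/N}))$ for some $C$. For $r=N+1$ and $q\ge N/2+1$ it holds up to the growth $\exp(C|y|^{1+1/N})$, and this power is optimal when the cost may depend on $(x,t)$.

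**Keywords**

Pontryagin's minimum principle, Unbounded states, Critical exponents, Singular minimizers.

## 1 INTRODUCTION

Let $\Omega\subset\mathbb R^N$ ($N\ge2$) be a smooth bounded domain with boundary $\Gamma$, and set $Q=\Omega\times]0,T[$, $\Sigma=\Gamma\times]0,T[$. The operator $Ay=-\sum D_j(a_{ij}(x)D_iy)$ is symmetric and uniformly elliptic, with smooth coefficients. Problem (P) consists in minimizing

$$J(y,u,v)=\int_QF(y,u)\,dxdt+\int_\Sigma G(y,v)\,dsdt+\int_\Omega\ell(y(T))\,dx\tag{1}$$

subject to

$$\frac{\partial y}{\partial t}+Ay+f(y,u)=0\ \text{ in }Q,\qquad\frac{\partial y}{\partial n_A}+g(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{2}$$

Here $y_0\in C(\bar\Omega)$, and the controls $u\in L^q(Q)$, $v\in L^r(\Sigma)$ take their values in closed sets $K_U,K_V\subset\mathbb R$. Such a triple is admissible if the three integrands in (1) are integrable.

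We fix constants $M_1\ge0$, $C_0\le0$ and a nondecreasing function $\eta$ with $\eta(s)\ge1+s^2$. We assume the following.

(A1) - $f$ and $F$ are continuous, of class $C^1$ in $y$, and
$$|f|+|f'_y|+|F|+|F'_y|\le M_1(1+|u|)\eta(|y|),\qquad f'_y\ge C_0 .$$

(A2) - $g$ and $G$ satisfy the same conditions, with $v$ in place of $u$.

(A3) - $\ell$ is of class $C^1$ and $|\ell'(y)|\le M_1\eta(|y|)$.

As $\eta$ is arbitrary, this is the setting of Raymond and Zidani (1996). They prove Pontryagin's principle, with an adjoint state in $W(0,T)=W(0,T;H^1(\Omega),(H^1(\Omega))')$, when
$$q>N/2+1,\qquad r>N+1 .$$
Data depending on $(x,t)$ are treated in (Raymond and Zidani, 1999), and state constraints in (Casas, 1997). These works rely on the boundedness of the state.

At the critical exponents the state can be unbounded, but this alone does not contradict the principle. For instance, Casas and Wachsmuth (2023) exhibit an unbounded state with a control in $L^2(Q)$, and yet prove that the optimal controls of their tracking problems are bounded and satisfy the usual optimality system. Nhu (2025) obtains optimality conditions with unbounded states for an elliptic equation with exponential nonlinearity. To our knowledge, it has not been decided whether the principle itself needs the strict inequalities.

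Our main result, Theorem 3, is a counterexample for $q=N/2+1$ within the class (A1)-(A3), with $C^\infty$ data. It exists for every $\eta$ such that $s^{-1-2/N}\log\eta(s)$ is unbounded at infinity. Theorem 2 gives the principle for all other $\eta$ when $r>N+1$, so the threshold is exact.

Theorem 2 also covers $r=N+1$, with the power $1+1/N$. Theorem 4 shows that this power cannot be raised if the cost may depend on $(x,t)$. We do not know whether that dependence can be removed for boundary controls.

## 2 THE PROBLEM AT THE CRITICAL EXPONENTS

In this section $q\ge N/2+1$ and $r\ge N+1$. We set
$$\gamma=1+2/N\ \text{ if }r>N+1,\qquad\gamma=1+1/N\ \text{ if }r=N+1 .$$

### 2.1 Linear equation

Let $X=Q\cup\Sigma$, with the measure $\mu$ equal to $dxdt$ on $Q$ and to $dsdt$ on $\Sigma$. For a function $\phi$ on $X$, the solution of
$$\frac{\partial z}{\partial t}+Az+C_0z=\phi\ \text{ in }Q,\qquad\frac{\partial z}{\partial n_A}+C_0z=\phi\ \text{ on }\Sigma,\qquad z(0)=z_0,$$
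is $z=Sz_0+\mathcal K\phi$, where
$$Sz_0(x,t)=\int_\Omega\mathcal G(x,x',t)z_0(x')dx',\qquad\mathcal K\phi(x,t)=\int_{X\cap\{t'<t\}}\mathcal G(x,x',t-t')\phi(x',t')d\mu .$$
The heat kernel $\mathcal G$ is symmetric and satisfies (Daners, 2000, 2009)
$$0\le\mathcal G(x,x',t)\le Ct^{-N/2}e^{-|x-x'|^2/(Ct)},\qquad0<t\le T.\tag{3}$$
Thus the kernel of $\mathcal K$ is at most $C\rho^{-N}$, where $\rho=(|x-x'|^2+|t-t'|)^{1/2}$ is the parabolic distance.

Let $\mathcal M$ consist of $\mu$ and of the Lebesgue measures on the slices $\Omega\times\{t\}$, $0<t\le T$. We put $\|z\|_{(n)}=\sup_{\nu\in\mathcal M}\|z\|_{L^n(\nu)}$. Inequalities between solutions are understood $\nu$-a.e. for each $\nu\in\mathcal M$. By (3),
$$\|Sz_0+\mathcal K\phi\|_{(1)}\le C(\|z_0\|_{L^1(\Omega)}+\|\phi\|_{L^1(X)}).\tag{4}$$
We write $S^*$, $\mathcal K^*$ for the operators of the backward equation. They have the same properties, with time reversed.

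**Proposition 1.**

*Let $z_0\in L^1(\Omega)$ and $\phi\in L^1(X)$.*

*(a) Let $\beta$ be smooth and convex, with $\beta'$ bounded and $C_0(\beta(s)-s\beta'(s))\le0$. If $z=Sz_0+\mathcal K\phi$, then $\beta(z)\le S\beta(z_0)+\mathcal K(\beta'(z)\phi)$.*

*(b) If $z=Sz_0+\mathcal K(\phi-az)$, with $a\ge0$ and $az\in L^1(X)$, then $|z|\le S|z_0|+\mathcal K|\phi|$.* □

This is a form of the inequality of Kato (1972).

*Proof.* For smooth compactly supported data, (a) follows from the chain rule and the positivity of $\mathcal G$. The general case follows by density and (4). For (b), take $\beta(s)=(s^2+\varepsilon^2)^{1/2}$, note that $\beta'(z)(\phi-az)\le|\phi|$, and let $\varepsilon\to0$. □

For $Z=Q$ we set $d=N+2$, and for $Z=\Sigma$ we set $d=N+1$. In both cases the critical exponent is $\kappa=d/(d-N)$, and its conjugate is $d/N$.

**Proposition 2.**

*Let $Z$ be $Q$ or $\Sigma$, and let $\phi$ vanish outside $Z$.*

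*(a) If $\sigma>\kappa$, then $\sup|\mathcal K\phi|\le C\|\phi\|_{L^\sigma(Z)}$.*

*(b) If $\phi\in L^\sigma(Z)$ for all $\sigma<\kappa$, then $\|\mathcal K\phi\|_{(n)}<\infty$ for all $n<\infty$.*

*(c) If $\phi\in L^\kappa(Z)$, then $\|\exp(\lambda|\mathcal K\phi|^{d/N})\|_{(1)}<\infty$ for all $\lambda>0$.* □

*Proof.* We use the argument of Trudinger (1967). Uniformly in the centre of $\rho$, we have $\int_Z\rho^{\varepsilon-d}d\mu\le C/\varepsilon$ for $0<\varepsilon\le d$, and $\int\rho^{-1/2}d\nu\le C$ for $\nu\in\mathcal M$. Hölder's inequality gives (a).

For $n>\sigma>1$, write
$$\rho^{-N}|\phi|=(\rho^{-1/2}|\phi|^\sigma)^{1/n}\cdot\rho^{-N+1/(2n)}\cdot|\phi|^{1-\sigma/n}.$$
Apply Hölder's inequality with the exponents $n$, $\sigma'$, $(1/\sigma-1/n)^{-1}$, and integrate the $n$-th power with respect to $\nu$. We obtain
$$\|\mathcal K\phi\|_{(n)}\le C\varepsilon^{-1/\sigma'}\|\phi\|_{L^\sigma(Z)}\qquad\text{if }\ \varepsilon:=d-\Big(N-\frac1{2n}\Big)\sigma'>0 .$$
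Taking $\sigma$ close to $\kappa$ gives (b).

Taking $\sigma=\kappa$ gives $\|\mathcal K\phi\|_{(n)}\le Cn^{N/d}\|\phi\|_{L^\kappa(Z)}$. By summing the exponential series, we get (c) when $\lambda\|\phi\|_{L^\kappa(Z)}^{d/N}$ is small. A general $\phi$ is the sum of such a function and a bounded one. □

### 2.2 State equation

We regard $\omega=(u,v)$ as a single function on $X$. We set
$$h(y,\omega)=\begin{cases}f(y,u)-C_0y&\text{on }Q,\\ g(y,v)-C_0y&\text{on }\Sigma,\end{cases}\qquad L(y,\omega)=\begin{cases}F(y,u)&\text{on }Q,\\ G(y,v)&\text{on }\Sigma,\end{cases}$$
so that $h'_y\ge0$. A solution of (2) is a function $y$ such that $h(y,\omega)\in L^1(X)$ and $y=Sy_0-\mathcal Kh(y,\omega)$. It is unique by Proposition 1(b). A weak solution with $h(y,\omega)\in L^2(X)$ is a solution in this sense.

The growth condition that decides the question is
$$\limsup_{s\to\infty}s^{-\gamma}\log\eta(s)<\infty.\tag{5}$$

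**Theorem 1.**

*Assume (A1), (A2) and (5). For all $u\in L^q(Q)$ and $v\in L^r(\Sigma)$, equation (2) has a solution $y$, and $\|\eta(|y|+1)\|_{(n)}<\infty$ for all $n<\infty$.* □

*Proof.* Let $\omega_k=\omega1_{\{|\omega|\le k\}}$. For this bounded control, (2) has a bounded weak solution $y_k$ (Raymond and Zidani, 1996, Theorem 1). Since $h(y_k,\omega_k)=h(0,\omega_k)+a_ky_k$ with $a_k\ge0$, Proposition 1(b) gives
$$|y_k|\le B:=S|y_0|+C\mathcal K(1+|\omega|).$$
By Proposition 2 and (5), $\|\eta(B+1)\|_{(n)}<\infty$ for all $n$. For $j>k$, Proposition 1(b) also gives
$$|y_j-y_k|\le\mathcal K|h(y_k,\omega_k)-h(y_k,\omega_j)|\le C\mathcal K\big((1+|\omega|)\eta(B)1_{\{|\omega|>k\}}\big).$$
Hence $(y_k)$ is a Cauchy sequence for $\|\cdot\|_{(1)}$. Its limit satisfies $|y|\le B$, and solves (2) by dominated convergence. □

In particular, under (A1)-(A3) and (5), every control has a finite cost.

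### 2.3 Pontryagin principles

The Hamiltonians are $H_Q(y,u,p)=F(y,u)-pf(y,u)$ and $H_\Sigma(y,v,p)=G(y,v)-pg(y,v)$.

**Theorem 2.**

*Let $q\ge N/2+1$, $r\ge N+1$, and assume (A1)-(A3) and (5). For every solution $(\bar y,\bar u,\bar v)$ of (P), the equation*
$$\begin{aligned}-\frac{\partial p}{\partial t}+Ap+f'_y(\bar y,\bar u)p&=F'_y(\bar y,\bar u)&&\text{in }Q,\\ \frac{\partial p}{\partial n_A}+g'_y(\bar y,\bar v)p&=G'_y(\bar y,\bar v)&&\text{on }\Sigma,\\ p(T)&=\ell'(\bar y(T))&&\text{in }\Omega,\end{aligned}\tag{6}$$
*has a solution $\bar p\in W(0,T)$ such that, a.e. in $Q$ and on $\Sigma$ respectively,*
$$H_Q(\bar y,\bar u,\bar p)=\min_{u\in K_U}H_Q(\bar y,u,\bar p),\qquad H_\Sigma(\bar y,\bar v,\bar p)=\min_{v\in K_V}H_\Sigma(\bar y,v,\bar p).\quad\square\tag{7}$$

The spike method of Bonnans and Casas (1991), followed by Raymond and Zidani (1996), uses the uniform convergence of intermediate adjoint states. This is not available here. Instead we sum the variations of the cost over a fine partition, a device related to the diffuse perturbations in (Casas, 1997).

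*Proof.* i) Put
$$a=h'_y(\bar y,\bar\omega),\quad\psi=L'_y(\bar y,\bar\omega),\quad p_T=\ell'(\bar y(T)),\quad\Theta=(1+|\bar\omega|)\eta(|\bar y|+1).$$
Then $a+|\psi|\le C\Theta$. By Theorem 1, $\Theta\in L^\sigma(Z)$ for all $\sigma<\kappa$, for both choices of $Z$, and $p_T\in L^n(\Omega)$ for all $n$. By (3), $|S^*p_T|\le C_n(T-t)^{-N/(2n)}$ for all $n$. Together with Proposition 2(b), this shows that
$$B^*:=S^*|p_T|+\mathcal K^*|\psi|\in L^n(X)\cap L^\infty(0,T;L^n(\Omega))\quad\text{for all }n<\infty.$$

Let $a_k=\min(a,k)$. The equation $p_k=S^*p_T+\mathcal K^*(\psi-a_kp_k)$ is solved in $L^1(X)$ by contraction on short time intervals. Proposition 1(b) gives $|p_k|\le B^*$ and $|p_j-p_k|\le\mathcal K^*(|a_j-a_k|B^*)$. So $p_k$ converges to a function $\bar p$ with
$$\bar p=S^*p_T+\mathcal K^*(\psi-a\bar p),\qquad|\psi-a\bar p|\le C\Theta(1+B^*).$$
Since $q\ge2$ and $r>2$, the last bound belongs to $L^2(\Sigma)$ and to $L^2(0,T;L^\sigma(\Omega))$ for all $\sigma<2$. For $\sigma$ close to 2 we have $L^\sigma(\Omega)\subset(H^1(\Omega))'$. Hence $\bar p\in W(0,T)$, and $\bar p$ is a weak solution of (6).

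ii) Fix $Z$, a value $\hat\omega$ in the corresponding control set, and a measurable set $E\subset Z$ on which $\bar y$, $\bar\omega$, $\bar p$ are bounded. Divide $E$ into $k$ sets $E_1,\dots,E_k$ of equal measure. Let $\omega_j$ equal $\hat\omega$ on $E_j$ and $\bar\omega$ elsewhere, and let $y_j=\bar y+z_j$ be its state.

By Proposition 1(b), $|z_j|\le C\mathcal K1_{E_j}$. Proposition 2(a) then gives
$$\max_j|z_j|\le\delta_k\to0,\qquad\sum_j|z_j|\le C\mathcal K1_E\le C.\tag{8}$$

For large $k$ we have $z_j=\mathcal K\phi_j$, where $\phi_j=h(\bar y,\bar\omega)-h(y_j,\omega_j)$ and $|\phi_j|\le C\Theta$. Fubini's theorem, which applies by Proposition 2(b), gives
$$\int_X\bar p\phi_j=\int_X(\psi-a\bar p)z_j+\int_\Omega p_Tz_j(T).$$
Set $\mathcal H(y,\omega)=L(y,\omega)-\bar ph(y,\omega)$. It differs from the Hamiltonians by a term independent of the control. The preceding identity yields
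$$0\le J(y_j,\omega_j)-J(\bar y,\bar\omega)=\int_{E_j}[\mathcal H(y_j,\hat\omega)-\mathcal H(y_j,\bar\omega)]+R_j,\tag{9}$$
where
$$R_j=\int_X[\mathcal H(y_j,\bar\omega)-\mathcal H(\bar y,\bar\omega)-\mathcal H'_y(\bar y,\bar\omega)z_j]+\int_\Omega[\ell(y_j(T))-\ell(\bar y(T))-p_Tz_j(T)].$$

iii) By (8),
$$\sum_j|R_j|\le C\int_X\sup_{|s|\le\delta_k}|\mathcal H'_y(\bar y+s,\bar\omega)-\mathcal H'_y(\bar y,\bar\omega)|+C\int_\Omega\sup_{|s|\le\delta_k}|\ell'(\bar y(T)+s)-p_T| .$$
The integrands are dominated by $C\Theta(1+B^*)$ and $C\eta(|\bar y(T)|+1)$, so the sum tends to zero. Summing (9) over $j$ and letting $k\to\infty$, we get
$$\int_E[\mathcal H(\bar y,\hat\omega)-\mathcal H(\bar y,\bar\omega)]\,d\mu\ge0 .$$
Since $E$ is arbitrary, the integrand is nonnegative a.e. in $Z$. Letting $\hat\omega$ run through a countable dense subset of the control set proves (7). □

The proof is unchanged if $F$ and $G$ also depend continuously on $(x,t)$, with the same bounds.

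## 3 COUNTEREXAMPLES

From now on $\Omega$ is the unit ball, $A=-\Delta$ and $C_0=0$.

### 3.1 A smooth cost independent of $(x,t)$

We consider the state equation
$$\frac{\partial y}{\partial t}-\Delta y=u\ \text{ in }Q,\qquad\frac{\partial y}{\partial n}+by=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\tag{10}$$
with $K_U=\mathbb R$ and $K_V=\{0\}$.

**Theorem 3.**

*Let $q=N/2+1$, $\gamma=1+2/N$, and let $\eta(s)\ge1+s^2$ be a nondecreasing function which violates (5). For $T=1$ and for $T=2$, there are $b>0$, $y_0\in C^\infty(\bar\Omega)$ and $C^\infty$ functions $F(y,u)$, $G(y)$, $\ell(y)$ satisfying (A1)-(A3), such that (P), with the state equation (10), has a solution $(\bar y,\bar u)$ with the following properties.*

*(a) Every function $p$ satisfying the first condition in (7) has $\int_{Q\cap O}|p|^\delta=\infty$, for all $\delta>0$ and all neighbourhoods $O$ of the point $(x,t)=(0,1)$.*

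*(b) If $T=1$, this is the only solution of (P).*

*The same holds if the controls range over $L^{\tilde q}(Q)$, for any $2\le\tilde q\le N/2+1$.* □

For $T=2$ the singular point is interior to $Q$, so that no locally integrable multiplier exists. A factor $\lambda_0\ge0$ in front of the cost does not help, because $\lambda_0=0$ forces $p=0$. The last assertion covers controls in $L^2(Q)$ in every dimension $N\ge2$.

Theorems 2 and 3 give the exact threshold.

**Corollary 1.**

*Let $q=N/2+1$, $r>N+1$, and let $\eta(s)\ge1+s^2$ be nondecreasing. The conclusion of Theorem 2 holds for all problems satisfying (A1)-(A3) with this $\eta$ (and any $M_1$, $C_0$) if and only if $\log\eta(s)=O(s^{1+2/N})$ as $s\to\infty$.* □

The cost in Theorem 3 is built from an increasing diffeomorphism $Y:\,]-\infty,1[\,\to\mathbb R$. In the variable $w=Y^{-1}(y)$, its main part is a nonnegative quadratic form that does not depend on $Y$. The minimizer $\bar w$ reaches the value 1 at a single point. We are therefore free to choose $Y$. We let it tend to infinity slowly enough for $\bar u$ to belong to $L^q$, and we make it so flat at certain levels that the multiplier is not integrable.

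*Proof of Theorem 3.*

i) *The eigenfunction.* Let $\varphi(x)$ be the mean of $\cos(x\cdot\zeta)$ over the unit vectors $\zeta$. It is radial, $-\Delta\varphi=\varphi$, and on $\bar\Omega$
$$1-\frac{|x|^2}{2N}\le\varphi(x)\le1-\frac{|x|^2}{3N},\qquad|\nabla\varphi(x)|\le|x| .$$
On $\Gamma$, $b:=-\varphi^{-1}\partial\varphi/\partial n$ is a positive constant. Integration by parts gives the classical ground state identity
$$\int_\Omega(|\nabla w|^2-w^2)+b\int_\Gamma w^2=\int_\Omega\varphi^2|\nabla(w/\varphi)|^2,\qquad w\in H^1(\Omega).\tag{11}$$
Set $w_*=1-1/(4N)$. Then $\varphi<w_*$ on the annulus $\Omega_*=\{3/4<|x|^2\le1\}$.

ii) *The change of variable.* Set $\tau_0=1+\log(4N)$ and $\varepsilon_0=1$. We choose numbers $m_k\ge k$ inductively, and put
$$\tau_k=(2^km_k)^\gamma,\qquad a_k=2m_k/\tau_k,\qquad\varepsilon_k=e^{-k\tau_k}\qquad(k\ge1).$$
We require
$$\tau_k\ge2\tau_{k-1},\qquad a_k\le\varepsilon_{k-1},\qquad\eta(m_k)\ge\varepsilon_k^{-4}.\tag{12}$$
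The first two conditions hold for all large $m_k$. The third reads $\log\eta(m_k)\ge4k2^{k\gamma}m_k^\gamma$, and it holds for arbitrarily large $m_k$ because (5) fails. We have $\varepsilon_k\le\varepsilon_{k-1}/2$. Since $1/q+1/\gamma=1$, we also have $a_k\tau_k^{1/q}=2^{1-k}$.

Let $\vartheta$ be smooth and nonincreasing, equal to 1 on $]-\infty,0]$ and to 0 on $[1,\infty[$. Let $a$ be a smooth positive function on $\mathbb R$ such that
$$a(\tau)=e^{-\tau}\ \text{ for }\tau\le\tau_0-1,\qquad a(\tau)=\sum_{k\ge1}(a_k+\varepsilon_{k-1}e^{-\tau})\,\vartheta(\tau-\tau_k)\ \text{ for }\tau\ge\tau_0 .$$
The series converges uniformly with all its derivatives. On $[\tau_0,\infty[$ the function $a$ is nonincreasing, so $a'$ is integrable as well as bounded. Moreover $\|a\|_{L^q(\tau_0,\infty)}\le\sum_k(2^{1-k}+\varepsilon_{k-1})$. Hence
$$a+|a'|\in L^q(0,\infty).\tag{13}$$
The series also shows that
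$$a(\tau)\ge\varepsilon_ke^{-\tau}\ \text{ on }[\tau_0,\tau_{k+1}],\qquad a(\tau)\le4\varepsilon_k\ \text{ on }[\tau_k+1,\infty[,\qquad\int_{\tau_0}^{\tau_k}a\ge\frac{a_k\tau_k}2=m_k.\tag{14}$$

Define $Y$ by
$$Y(1-e^{-\tau})=\int_0^\tau a(\sigma)d\sigma,\qquad\tau\in\mathbb R.$$
It is a smooth increasing diffeomorphism of $]-\infty,1[$ onto $\mathbb R$, and $Y(w)=w$ for $w\le w_*$. At $w=1-e^{-\tau}$ we have $Y'=ae^\tau$ and $Y''=(a+a')e^{2\tau}$.

Let $\Psi=Y^{-1}$, and define $\Phi$ by
$$\Phi''=(\Psi')^2,\qquad\Phi(0)=\Phi'(0)=0 .$$
The function $P(\tau)=\Phi'(Y(1-e^{-\tau}))$ is positive for $\tau>0$ and satisfies
$$P'(\tau)=e^{-2\tau}/a(\tau).\tag{15}$$
On $[\tau_0,\infty[$ we thus have $(Pa)'+P|a'|=e^{-2\tau}$. Integrating, we find
$$\sup_{\tau\ge0}P(\tau)a(\tau)+\int_0^\infty P|a'|\,d\tau<\infty.\tag{16}$$

iii) *The data.* If $T=2$, let $\chi=0$. If $T=1$, let $\chi$ be smooth, positive on $]-\infty,w_*[$ and zero elsewhere, with $\chi$ and $\chi'$ bounded. Put
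$$\Pi(y,u)=\chi(y)\big(\sqrt{1+(u-2y)^2}-1\big)\ge0 .$$
We take $y_0=\varphi/e$ and
$$F(y,u)=\Phi'(y)u-\Psi(y)^2+\Pi(y,u),\qquad G(y)=b\big(\Psi(y)^2-y\Phi'(y)\big),\qquad\ell(y)=-\Phi(y).$$

We claim that
$$\Psi(y)^2+\Phi'(y)^2+\Psi'(y)^4\le C\eta(|y|).\tag{17}$$
First, $|\Psi(y)|\le1+|y|$. Next write $y=Y(1-e^{-\tau})$. For $\tau\le\tau_1$, $\Psi'$ is bounded and $|\Phi'(y)|\le C|y|$. For $\tau_k\le\tau\le\tau_{k+1}$ with $k\ge1$, (14) and (15) give
$$y\ge m_k,\qquad\Psi'(y)=e^{-\tau}/a(\tau)\le1/\varepsilon_k,\qquad\Phi'(y)\le C/\varepsilon_k .$$
So (17) follows from (12). By Young's inequality and $\eta(s)\ge1+s^2$, (17) implies (A1)-(A3).

iv) *A lower bound for the cost.* Let $u\in L^2(Q)$, and let $y\in W(0,T)$ solve (10). We assume only that $F(y,u)^+$ is integrable, which is equivalent to $(\Phi'(y)u)^+\in L^1(Q)$.

For $k\ge1$, define $\Phi_k$ by $\Phi_k(0)=0$ and $\Phi_k'(y)=\Phi'(\min(y,k))$. The function $\Phi_k'$ is Lipschitz, so we may test (10) with $\Phi_k'(y)$:
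$$\int_Q\Phi_k'(y)u+\int_\Omega\Phi(y_0)=\int_\Omega\Phi_k(y(T))+\int_Q|\nabla\Psi(\min(y,k))|^2+b\int_\Sigma y\Phi_k'(y).$$
The three integrands on the right are nonnegative and increase with $k$. So do the positive and negative parts of $\Phi_k'(y)u$. By monotone convergence all these terms have finite limits.

Hence $u$ is admissible, and $w=\Psi(y)$ belongs to $L^2(0,T;H^1(\Omega))$. Passing to the limit and using (11), we obtain
$$J(y,u)+\int_\Omega\Phi(y_0)=\int_Q\varphi^2|\nabla(w/\varphi)|^2+\int_Q\Pi(y,u)\ \ge0.\tag{18}$$

v) *The solution.* Set
$$\bar w(x,t)=e^{-|t-1|}\varphi(x),\qquad\bar y=Y(\bar w),\qquad\bar u=\frac{\partial\bar y}{\partial t}-\Delta\bar y\quad(t\ne1).$$
The function $1-\bar w$ is comparable to $|t-1|+|x|^2$. In particular $|\nabla\bar w|^2\le C(1-\bar w)$. With $\bar\tau=-\log(1-\bar w)$, the formulas for $Y'$ and $Y''$ give
$$|\partial\bar y/\partial t|+|\Delta\bar y|\le C(a+|a'|)(\bar\tau)\,e^{\bar\tau}.\tag{19}$$

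For fixed $x$ we may use $s=1-\bar w$ as a variable on each side of $t=1$, since $|\partial\bar w/\partial t|\ge3/(4e)$. As $|x|^2\le Cs$, every Borel function $\Xi\ge0$ satisfies
$$\int_Q\Xi(\bar\tau)\,dxdt\le C\int_0^1\Xi(-\log s)s^{N/2}ds=C\int_0^\infty\Xi(\tau)e^{-q\tau}d\tau.\tag{20}$$
By (13), (19) and (20), $\partial\bar y/\partial t$ and $\Delta\bar y$ belong to $L^q(Q)$, and so does $\bar u$.

For $x\ne0$, $\bar y(x,\cdot)$ is Lipschitz and starts from $y_0(x)$. For $t\ne1$, $\bar y(\cdot,t)$ is smooth and equals $\bar w(\cdot,t)$ on $\Omega_*$, so it satisfies the boundary condition. Therefore $\bar y$ is the solution of (10) in $W(0,T)$ for the control $\bar u$.

By (19), (20) and (16),
$$\int_Q|\Phi'(\bar y)\bar u|\le C\int_0^\infty P(a+|a'|)e^{-N\tau/2}d\tau<\infty,$$
so $\bar u$ is admissible. When $T=1$ we have $\bar u=2\bar y$ on $\{\bar y<w_*\}$. Thus $\Pi(\bar y,\bar u)=0$ for both values of $T$. The right side of (18) vanishes, and $\bar u$ is optimal among all admissible controls in $L^2(Q)$.

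vi) *Uniqueness for $T=1$.* Let $(y,u)$ be optimal. By (18), $\Pi(y,u)=0$ and $w=c(t)\varphi$. Since $w<1$ a.e., we have $c(t)\le1$. On $\Omega_*\times]0,1[$ it follows that $y=w<w_*$, and hence $u=2y$. Equation (10) then gives $c'+c=2c$ in the sense of distributions, with $c(0)=1/e$. So $w=\bar w$, which proves (b).

vii) *The multiplier.* The function $u\mapsto H_Q(\bar y,u,p)=F(\bar y,u)+pu$ is differentiable, and $\Pi'_u(\bar y,\bar u)=0$. The minimum condition therefore forces
$$p=-\Phi'(\bar y)=-P(\bar\tau)\quad\text{a.e. in }Q.$$
For $\tau\ge\tau_k+2$, (14) and (15) give
$$P(\tau)\ge\int_{\tau_k+1}^{\tau_k+2}\frac{e^{-2\sigma}}{4\varepsilon_k}d\sigma\ge c\,e^{(k-2)\tau_k}.$$
The set $\{\bar\tau\ge\tau_k+2\}$ has measure at least $ce^{-q\tau_k}$, and it lies in $O$ for large $k$. Hence
$$\int_{Q\cap O}|p|^\delta\ge c_\delta\,e^{(\delta(k-2)-q)\tau_k}\longrightarrow\infty\quad\text{as }k\to\infty.$$
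This proves (a). □

### 3.2 Costs depending on $(x,t)$ and boundary controls

In Theorem 3 the principle fails because the only possible multiplier is not integrable. If the cost may depend on $(x,t)$, a second kind of failure occurs, for boundary as well as distributed controls. The adjoint equation is well posed, but its solution violates the minimum condition.

Let $T=1$, $y_0=0$, $\ell=0$, and let $Z$ be $Q$ or $\Sigma$. An unconstrained control $\omega\in L^\kappa(Z)$ acts on $Z$ alone. Thus $f=-u$, $g=0$ if $Z=Q$, and $f=0$, $g=-v$ if $Z=\Sigma$. The state is $y=\mathcal K\omega$, and the cost is $\int_ZL(x,t,y,\omega)\,d\mu$.

**Theorem 4.**

*Let $\theta>1+2/N$ if $Z=Q$, and $\theta>1+1/N$ if $Z=\Sigma$. There is a function $L$, continuous together with $L'_y$ on $\bar Z\times\mathbb R^2$, with*
$$|L|+|L'_y|\le C(1+|\omega|)\exp(|y|^\theta),$$
*and an optimal control $\bar\omega$ for which the solution of (6) is $\bar p=0$, while the minimum condition fails at every point of $Z\cap\{t<1/2\}$.* □

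Minimizers which violate the Euler equation were constructed in one dimension by Ball and Mizel (1985). Their integrands depend on the independent variable, and Clarke and Vinter (1985) show that this is unavoidable for coercive convex problems of that kind. In those examples the derivative is unbounded, whereas here the failure comes from the unbounded state.

*Proof.* We use the lower bound $\mathcal G(x,x',t)\ge ct^{-N/2}e^{-|x-x'|^2/(ct)}$, $0<t\le1$, for the Neumann heat kernel (see Choulli and Kayser, 2015).

i) *The control.* Fix $x_0\in\Gamma$, and let $\rho_0$ be the parabolic distance to $(x_0,1)$. Choose $\alpha$ with $1/\theta<\alpha<N/d$, and set
$$\bar\omega=\rho_0^{N-d}\big(\log(9/\rho_0)\big)^{\alpha-1}\ \text{ on }Z,\qquad\bar y=\mathcal K\bar\omega .$$
Since $\kappa(1-\alpha)>1$, we have $\bar\omega\in L^\kappa(Z)$. The state $\bar y$ is continuous on $\bar Q\setminus\{(x_0,1)\}$.

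The sets
$$D_j=\{(x,t)\in Z\mid|x-x_0|<2^{-j},\ 4^{-j}<1-t<2\cdot4^{-j}\},\qquad j\ge2,$$
are disjoint, and $\mu(D_j)$ is comparable to $2^{-jd}$. At a point where $\rho_0\le2^{-j-1}$, the kernel is at least $c2^{jN}$ on $D_j$. So $D_j$ contributes at least $cj^{\alpha-1}$ to $\bar y$ at that point. Summing over $j$,
$$\bar y\ge c\big(\log(9/\rho_0)\big)^\alpha-C.\tag{21}$$

Choose continuous functions $\zeta_j$ with compact support in $D_j$, such that $0\le\zeta_j\le C2^{jd}$ and $\int_Z\zeta_j=1$. There is a constant $C_1$, independent of $j$, with
$$\mathcal K^*\zeta_j\le C_1\rho_0^{-N}.\tag{22}$$
Indeed, where $\rho_0\ge2^{2-j}$ the distance to $D_j$ is at least $\rho_0/2$. Elsewhere $\mathcal K^*\zeta_j\le C2^{jd}2^{-j(d-N)}=C2^{jN}$.

ii) *The cost.* Let $\chi$ now be smooth and nondecreasing, equal to 0 on $]-\infty,-1]$ and to 1 on $[-1/2,\infty[$. Writing $z=y-\bar y(x,t)$ and $\xi=\omega-\bar\omega(x,t)$, we define
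$$L=\chi(z)\Big[C_1\rho_0^{-N}\xi^+-\delta\,(\tfrac12-t)^+\min(\xi^-,1)\Big]-\sum_{j\ge2}2^{-j}\zeta_j\,\chi(2^jz),$$
where $\delta>0$ is fixed below.

This function vanishes for $z\le-1$. By (21), for bounded $y$ it vanishes near $(x_0,1)$, so $L$ and $L'_y$ are continuous. For $z>-1$ we have $|L|+|L'_y|\le C(1+|\omega|)\rho_0^{-d}$. There (21) and $\alpha\theta>1$ give $\rho_0^{-d}\le C\exp(|y|^\theta)$, which is the required bound.

Since $\chi'(0)=0$, we have $L'_y(x,t,\bar y,\bar\omega)=0$, and so $\bar p=0$. For $t<1/2$, every $\omega<\bar\omega(x,t)$ gives a smaller value of $L(x,t,\bar y,\cdot)$ than $\bar\omega(x,t)$ does. The minimum condition therefore fails at these points.

iii) *Optimality.* Let $\omega$ be admissible, with state $y$. Then
$$J(y,\omega)-J(\bar y,\bar\omega)=I_+-\delta I_-+I_0,$$
where the three nonnegative quantities are
$$I_+=C_1\int_Z\chi(z)\rho_0^{-N}\xi^+,\qquad I_-=\int_Z\chi(z)(\tfrac12-t)^+\min(\xi^-,1),\qquad I_0=\sum_j2^{-j}\int_Z\zeta_j\big(1-\chi(2^jz)\big).$$

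The lower bound on $\mathcal G$ gives $c_1>0$, independent of $\omega$, such that $\mathcal K(\chi(z)\xi^-)\ge c_1I_-$ for $t>3/4$. We decrease $c_1$ so that $c_1\mu(Z)\le1$, and we take $\delta=c_1/8$.

Proposition 1(a), applied with $\beta(s)=\int_0^s\chi\ge s$, yields
$$z\le\mathcal K(\chi(z)\xi^+)-c_1I_-\quad\text{on every }D_j.\tag{23}$$
If $I_+\ge\delta I_-$, there is nothing to prove. Otherwise $I_->0$, and (22) gives
$$\int_Z\zeta_j\,\mathcal K(\chi(z)\xi^+)\le I_+<c_1I_-/8\quad\text{for all }j.$$
By Chebyshev's inequality and (23), $z\le-c_1I_-/2$ on a set of $\zeta_j\,d\mu$-measure at least $3/4$.

Since $c_1I_-\le1/2$, we can choose $j\ge2$ with $c_1I_-/4<2^{-j}\le c_1I_-/2$. For this $j$, $\chi(2^jz)$ vanishes on that set. Hence
$$I_0\ge\tfrac34\,2^{-j}\ge\tfrac3{16}c_1I_-\ge\delta I_- .$$
In both cases $J(y,\omega)\ge J(\bar y,\bar\omega)$. □
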